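# Causal Inference by Fuzzy Quantile Regression Kink Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang and Sasaki (2019) show that the quantile regression kink design (QRKD) estimand is a convex average of marginal effects when all individuals follow one known policy rule. We extend their theorem to fuzzy designs, in which the rule is unknown and differs across individuals. Heterogeneity may have any dimension, and no rank invariance is imposed on either the treatment or the outcome. The usual Wald ratio loses the weighted-average interpretation in this setting. We show that a coefficient $\beta$ that removes the kink from a conditional quantile of $Y-\beta B$ retains it. Such a coefficient exists under mild conditions and equals the QRKD estimand in sharp designs. We also prove a converse. In nondegenerate fuzzy designs, the kink-weighted average effect on a curve in the treatment–outcome plane is point identified if and only if the curve is one of the lines selected by our estimand. For the other curves, we find the sharp identified set up to its endpoints.

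## 1 Introduction

The regression kink design (RKD) recovers causal effects from a change in the slope of a policy rule (Card, Lee, Pei and Weber, 2015; Landais, 2015). Let $X$ be the running variable and place the kink at $x=0$. For a random variable $V$, denote the kink in its $\tau$-th conditional quantile by

$$K_\tau(V)=\frac{\partial}{\partial x}Q_{V|X}(\tau\mid 0^+)-\frac{\partial}{\partial x}Q_{V|X}(\tau\mid 0^-).$$

Consider an outcome $Y=g(B,X,\varepsilon)$ with treatment $B$, unobservables $\varepsilon$ and marginal effect $g_1=\partial g/\partial b$. Chiang and Sasaki (2019; henceforth CS) study the sharp design $B=b(X)$. Their Theorem 1 states that

$$QRKD(\tau):=\frac{K_\tau(Y)}{b'(0^+)-b'(0^-)}=\int g_1\,d\mu, \tag{1.1}$$

where $\mu$ is a probability measure on the individuals at the $\tau$-th conditional quantile of $Y$.

Many designs are fuzzy. Benefits, for example, often depend on characteristics that the researcher does not see. Then $B=b(X,\varepsilon)$, and the size $\Delta$ of the kink varies across individuals. For means, Card, Lee, Pei and Weber (2015) show that dividing by the kink in $E[B\mid X=x]$ gives a $\Delta$-weighted average of $g_1$. The quantile analogue is

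$$Wald(\tau)=\frac{K_\tau(Y)}{E[\Delta\mid X=0]}. \tag{1.2}$$

This ratio is generally not an average of marginal effects. Its numerator weights by $\Delta$ within a quantile group, whereas its denominator averages $\Delta$ over all groups. The denominator that would fix the problem is not identified.

We propose an estimand that needs no denominator. An *inverse QRKD estimand* is a solution $\beta$ of

$$K_\tau(Y-\beta B)=0. \tag{1.3}$$

Theorem 1 shows that $\beta$ is a convex average of the marginal effects of the individuals at the $\tau$-th conditional quantile of $Y-\beta B$, and gives conditions for a solution to exist. Formula (1.1) is the special case of a sharp design.

Theorem 2 shows that the passage from $Y$ to $Y-\beta B$ cannot be avoided. In a nondegenerate fuzzy design, no nonzero estimand is guaranteed to average the effects at a quantile of $Y$, whatever weights are allowed. Among the quantile groups of all smooth indices $Y-q(B)$, those selected by (1.3) are the only ones with a point identified $\Delta$-weighted effect. The theorem also determines every bounded weight function of $(B,Y)$ that gives a point identified average. Section 3 discusses inference.

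Literature: The structural reading of quantile derivatives is due to Hoderlein and Mammen (2007) and Sasaki (2015). Wang and Zhang (2025) extend the sharp RKD to Hadamard differentiable functionals. For fuzzy designs, Chiang, Hsu and Sasaki (2019) develop inference for quantile Wald ratios, and Chen, Chiang and Sasaki (2020) treat binary treatments. The closest identification result is Theorem 4 of Schindl and Wasserman (2026), which interprets ratios such as (1.2) as distributional effects per unit of kink-induced treatment. That interpretation is compatible with our results, but it does not yield a convex average as in (1.1). Chernozhukov, Fernández-Val, Newey and Quintas-Martinez (2026) obtain convex averages from mean regressions on continuous instruments.

We borrow two ideas. Searching over $Y-\beta B$ is the inverse quantile regression of Chernozhukov and Hansen (2006, 2008), who justify it under rank similarity. Wüthrich (2020) interprets their estimand without rank similarity when the treatment is binary. Kasy (2022) shows that effects conditional on a vector of outcomes are identified only up to a divergence-free vector field, and this observation underlies our converse.

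## 2 Causal Interpretation of the Inverse QRKD Estimand

Section 2.1 gives an example, Section 2.2 the general result, and Section 2.3 its converse.

### 2.1 Illustration: Causal Interpretation under Constant Effects

Let $\varepsilon_1,\varepsilon_2$ be independent standard normal variables, independent of $X$. With $\Phi$ their distribution function and $x_+=\max\{x,0\}$, set

$$b(x,\epsilon)=\epsilon_1+2\Phi(\epsilon_2)x_+,\qquad g(b,x,\epsilon)=\epsilon_2+b-\epsilon_1 .$$

Every individual has marginal effect one. However, $Q_{Y|X}(\tau\mid x)=\Phi^{-1}(\tau)+2\tau x_+$ and $E[B\mid X=x]=x_+$, so that

$$Wald(\tau)=2\tau .$$

The Wald ratio varies with $\tau$, and above the median it exceeds every individual's effect. In contrast, $Y-B=\varepsilon_2-\varepsilon_1$ has no kink, so $\beta=1$ solves (1.3) at every $\tau$.

With heterogeneous effects, no single $\beta$ removes everyone's kink. The kink remaining in $Y-\beta B$ for an individual is $\Delta(g_1-\beta)$. Equation (1.3) makes these remainders average to zero within one quantile group. The same group then appears in the numerator and denominator of the implied average, so the weights sum to one.

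### 2.2 General Result: Causal Interpretation under Unrestricted Heterogeneity

A *structure* consists of a measurable space $\mathcal E$, conditional laws $P_x$ of $\varepsilon\in\mathcal E$ given $X=x$, and measurable functions $b$ and $g$. Write

$$B_x=b(x,\varepsilon),\qquad Y_x=g(B_x,x,\varepsilon),\qquad Z_x=(B_x,Y_x).$$

The law of $(B,Y)$ given $X=x$ is that of $Z_x$ under $P_x$. We suppose that $X$ has a positive density near zero, so that the derivatives at zero used below are determined by the law of $(B,Y,X)$. Expectation under $P_0$ is denoted by $E_0$, and $g_1$ abbreviates $g_1(B_0,0,\varepsilon)$.

**Assumption 1.** For $P_0$-almost every $\epsilon$: (i) $b(\cdot,\epsilon)$ has finite one-sided derivatives at zero, and $\Delta:=b'(0^+,\epsilon)-b'(0^-,\epsilon)\ge0$. (ii) $g(\cdot,\cdot,\epsilon)$ is differentiable at $(B_0,0)$.

**Assumption 2.** (i) For some $r>0$, the family $\{(Z_x-Z_0)/x:0<|x|<r\}$ is uniformly integrable under $P_0$. (ii) As $x\to0$, $(P_x-P_0)/x$ converges in total variation to a finite signed measure $\dot P$.

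Assumption 1 (i) is the monotonicity condition of Card, Lee, Pei and Weber (2015). It permits individuals with no kink. If all kinks are nonpositive, replace $B$ by $-B$. Assumption 2 (ii) permits any endogeneity of $X$ that is smooth through the kink. By Fatou's lemma, the two assumptions make $\Delta$ and $\Delta g_1$ integrable.

Our other conditions concern an *index* $V=v(B,Y)$, where $v$ is continuously differentiable with bounded gradient. Put $\alpha=Q_{V|X}(\tau\mid0)$ and

$$S_\delta=\{\epsilon:|v(Z_0)-\alpha|\le\delta\}.$$

- $V$ is *regular at $\tau$* if $F_{V|X}$ is continuously differentiable on each of $N\times[0,r]$ and $N\times[-r,0]$, for some neighborhood $N$ of $\alpha$ and some $r>0$, and $f_{V|X}(\alpha\mid0)>0$.
- A regular $V$ is *relevant at $\tau$* if $\liminf_{\delta\downarrow0}E_0[\Delta\mid S_\delta]>0$.

Regularity restricts only the observed distribution. Relevance says that the kink affects the quantile group. It holds for every regular index if $E_0[\Delta\mid Z_0]$ is bounded away from zero. For a relevant index and small $\delta$, define the probability measure

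$$\mu_\delta(A)=\frac{E_0[\Delta\,1_{A\cap S_\delta}]}{E_0[\Delta\,1_{S_\delta}]}.$$

The kink-weighted average effect at the $\tau$-th quantile of $V$ is

$$\theta_\tau(V)=\lim_{\delta\downarrow0}\int g_1\,d\mu_\delta ,$$

provided that a finite limit exists. It gives a pointwise meaning to $E_0[\Delta g_1\mid V=\alpha]/E_0[\Delta\mid V=\alpha]$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\tau\in(0,1)$.*

*(i) Let $Y-\beta B$ be regular and relevant at $\tau$. If $\beta$ solves (1.3), then $\theta_\tau(Y-\beta B)$ exists and*

$$\beta=\theta_\tau(Y-\beta B)=\lim_{\delta\downarrow0}\int g_1\,d\mu_\delta . \tag{2.1}$$

*Conversely, (2.1) implies (1.3) if $E_0[\Delta\mid S_\delta]$ stays bounded as $\delta\downarrow0$.*

*(ii) Let $Y-\beta B$ be regular at $\tau$ for every $\beta$, with $K_\tau(Y-\beta B)$ continuous in $\beta$. Then (1.3) has a solution under either of the following conditions.*

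*(a) There are constants with $\underline\beta\le g_1\le\overline\beta$ almost surely on $\{\Delta>0\}$.*

*(b) $B$ and $-B$ are regular and relevant at $\tau$, and $K_\tau(\lambda Y\pm B)\to K_\tau(\pm B)$ as $\lambda\downarrow0$.*

*Proof.* We first derive two identities, which are also used later.

*Step 1: Kinks in means.* Let $\varphi\in C^1(\mathbb R^2)$ be bounded with bounded gradient, and put $M_\varphi(x)=E[\varphi(B,Y)\mid X=x]$. Then

$$\frac{M_\varphi(x)-M_\varphi(0)}{x}=E_0\Big[\frac{\varphi(Z_x)-\varphi(Z_0)}{x}\Big]+\int\varphi(Z_x)\,\frac{d(P_x-P_0)}{x}.$$

If $P_0(A)=0$, then $x\mapsto P_x(A)$ is minimized at zero, so $\dot P(A)=0$. Hence $Z_x\to Z_0$ holds $|\dot P|$-almost everywhere. By Assumption 2 (ii) and bounded convergence, the last term tends to $\int\varphi(Z_0)\,d\dot P$ from both sides.

By the chain rule and Assumption 2 (i), the first term has the one-sided limits $E_0[\nabla\varphi(Z_0)\cdot Z'_\pm]$, where

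$$Z'_\pm=\big(b'(0^\pm,\varepsilon),\ g_1b'(0^\pm,\varepsilon)+g_2\big),\qquad g_2=\frac{\partial g}{\partial x}(B_0,0,\varepsilon).$$

Subtracting the left limit from the right limit gives

$$M_\varphi'(0^+)-M_\varphi'(0^-)=E_0\big[\Delta\{\varphi_b(Z_0)+g_1\varphi_y(Z_0)\}\big]. \tag{2.2}$$

*Step 2: Kinks in quantiles.* Let $V=v(B,Y)$ be regular at $\tau$. Put

$$\kappa(u)=\partial_xF_{V|X}(u\mid0^+)-\partial_xF_{V|X}(u\mid0^-),\qquad J=\Delta\{v_b(Z_0)+g_1v_y(Z_0)\}.$$

The implicit function theorem on each side gives $K_\tau(V)=-\kappa(\alpha)/f_{V|X}(\alpha\mid0)$.

Let $\rho$ be continuous with compact support in the interior of $N$, and take $\varphi(z)=\int_{v(z)}^\infty\rho(u)\,du$. Then $M_\varphi(x)=\int\rho(u)F_{V|X}(u\mid x)\,du$, and (2.2) becomes

$$\int\rho(u)\kappa(u)\,du=-E_0[J\rho(v(Z_0))].$$

Thus the finite signed measure $A\mapsto E_0[J\,1\{v(Z_0)\in A\}]$ has density $-\kappa$ near $\alpha$. Both $\kappa$ and $f_{V|X}(\cdot\mid0)$ are continuous there. Therefore

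$$\lim_{\delta\downarrow0}E_0\big[\Delta\{v_b(Z_0)+g_1v_y(Z_0)\}\mid S_\delta\big]=\lim_{\delta\downarrow0}\frac{-\int_{\alpha-\delta}^{\alpha+\delta}\kappa(u)\,du}{\int_{\alpha-\delta}^{\alpha+\delta}f_{V|X}(u\mid0)\,du}=K_\tau(V). \tag{2.3}$$

*Step 3: Part (i).* For $v(b,y)=y-\beta b$, identity (2.3) reads

$$K_\tau(Y-\beta B)=\lim_{\delta\downarrow0}E_0[\Delta(g_1-\beta)\mid S_\delta]. \tag{2.4}$$

The expectation on the right equals $E_0[\Delta\mid S_\delta]\,(\int g_1\,d\mu_\delta-\beta)$. By relevance, the first factor is bounded away from zero, so (1.3) forces the second to vanish in the limit. If the first factor is bounded above, the reverse implication holds as well.

*Step 4: Part (ii).* Under (a), equation (2.4) gives $K_\tau(Y-\underline\beta B)\ge0\ge K_\tau(Y-\overline\beta B)$. Under (b), equation (2.3) gives $K_\tau(B)>0>K_\tau(-B)$. Positive homogeneity of quantiles yields

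$$K_\tau(Y-\beta B)=|\beta|\,K_\tau\big(Y/|\beta|-\operatorname{sgn}(\beta)B\big),$$

which is negative for large positive $\beta$ and positive for large negative $\beta$. In both cases the intermediate value theorem provides a solution. ∎

The individuals averaged in (2.1) lie on the line $y=\alpha+\beta b$, and a fraction $\tau$ of the population at the kink lies below this line. The group is therefore observable. It is close to the $\tau$-th outcome quantile when the treatment varies little at the kink. Indeed, if $|B_0-b_0|\le d$, then $|\alpha+\beta b_0-Q_{Y|X}(\tau\mid0)|\le|\beta|d$, so outcomes in the group are within $2|\beta|d$ of that quantile.

The theorem tolerates nonclassical measurement error. Suppose that we observe $B+e_1(X,\varepsilon)$ and $Y+e_2(X,\varepsilon)$, where the errors are differentiable at $x=0$ with uniformly integrable difference quotients. The observed variables follow a structure with outcome function $g(b-e_1,x,\epsilon)+e_2$. This structure has the same $\Delta$ and $g_1$.

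We do not claim that (1.3) always has a unique solution. If it has several regular and relevant solutions, each is an average effect on its own line. In sharp designs the solution is unique, and we recover the conclusion of CS for an arbitrary space $\mathcal E$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $B=b(X)$ and $\Delta>0$. If $Y$ is regular at $\tau$, then the only solution of (1.3) is*

$$QRKD(\tau)=\lim_{\delta\downarrow0}E_0\big[g_1\ \big|\ |Y_0-Q_{Y|X}(\tau\mid0)|\le\delta\big].$$

*Proof.* Here $K_\tau(Y-\beta B)=K_\tau(Y)-\beta\Delta$. Apply (2.3) with $V=Y$. ∎

Our hypotheses are not literally nested with those of CS. They derive smoothness of the observed distribution from geometric conditions in $\mathbb R^M$, whereas we impose it directly, along with Assumption 2. Geometric conditions of their kind also suffice in the fuzzy design and give explicit weights. Fix $\beta$, and put $h(\epsilon)=Y_0-\beta B_0$ and $\alpha=Q_{Y-\beta B|X}(\tau\mid0)$.

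**Assumption 3.** (i) $\mathcal E=\mathbb R^M$, and $P_x$ has a density $f_{\varepsilon|X}(\cdot\mid x)$ that vanishes outside a compact set $C$. This density and its $x$-derivative are continuous in $(\epsilon,x)$. (ii) Assumption 1 holds for every $\epsilon$, and $(x,\epsilon)\mapsto Z_x$ is continuously differentiable on each of $\{x\ge0\}$ and $\{x\le0\}$. (iii) On $L=\{\epsilon\in C:h(\epsilon)=\alpha\}$, the gradient $\nabla h$ never vanishes and $\Delta f_{\varepsilon|X}(\cdot\mid0)$ is not identically zero.

With $H^{M-1}$ the Hausdorff measure, let $\mu$ be the probability measure on $L$ given by

$$d\mu(\epsilon)\ \propto\ \frac{\Delta(\epsilon)\,f_{\varepsilon|X}(\epsilon\mid0)}{\|\nabla h(\epsilon)\|}\,dH^{M-1}(\epsilon).$$

**Corollary 2.** *Under Assumption 3, $Y-\beta B$ is regular and relevant at $\tau$, and $\beta'\mapsto K_\tau(Y-\beta'B)$ is continuous at $\beta$. Moreover, $\beta$ solves (1.3) if and only if $\beta=\int_Lg_1\,d\mu$.*

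The proof is in Appendix A.1. In a sharp design, $\Delta$ and $B_0$ are constant, and $\mu$ is exactly the measure in Theorem 1 of CS.

For an example with unbounded effects and without rank invariance, let $\varepsilon\sim N(0,I_3)$ be independent of $X$, and set

$$b(x,\epsilon)=\epsilon_1+x_+,\qquad g(b,x,\epsilon)=\epsilon_2+(\epsilon_2+\epsilon_3)(b-\epsilon_1). \tag{2.5}$$

Given $X=x$, the index $Y-\beta B$ is normal with mean $-\beta x_+$ and variance $(1+x_+)^2+x_+^2+\beta^2$. Equation (1.3) becomes $\beta\sqrt{1+\beta^2}=\Phi^{-1}(\tau)$. Its solution is unique and strictly increasing in $\tau$.

### 2.3 Converse Result: Which Averages Are Identified

We now ask whether other groups admit a result like Theorem 1. Call a structure *equivalent* to the true one if it satisfies Assumptions 1 and 2 and generates the same conditional laws of $(B,Y)$ given $X$. The identified set of a parameter is the set of its values over the equivalent structures in which it is defined.

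**Assumption 4.** (i) For $x$ near zero, $(B,Y)$ given $X=x$ has a density $f_x$, and $x\mapsto f_x\in L^1(\mathbb R^2)$ has one-sided derivatives $\dot f_\pm$ at zero. (ii) $f_0$ is positive and continuously differentiable. (iii) The vector field

$$m(z)=(m_1(z),m_2(z))=f_0(z)\,E_0[(\Delta,\Delta g_1)\mid Z_0=z]$$

has a continuously differentiable version with $m_1>0$ and $\int\sup_y\|m(b,y)\|\,db<\infty$.

This is what we mean by a nondegenerate fuzzy design. It is imposed on the true structure only. Example (2.5) satisfies it with $m(b,y)=f_0(b,y)\,(1,y)$.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold.*

*(i) For every line $y=\alpha+sb$ and every $c>0$, there is an equivalent structure in which $g_1$ is a continuously differentiable function of $Z_0$ and $|g_1-s|\le c$ at every point of the line.*

*(ii) Let $q\in C^2(\mathbb R)$ have a bounded derivative, and let $V=Y-q(B)$ be regular at $\tau$. The identified set of $\theta_\tau(V)$ is an interval with closure*

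$$\begin{cases}[\inf q',\ \infty)&\text{if }K_\tau(V)>0,\\ [\inf q',\ \sup q']&\text{if }K_\tau(V)=0,\\ (-\infty,\ \sup q']&\text{if }K_\tau(V)<0.\end{cases}$$

*Hence $\theta_\tau(V)$ is point identified if and only if $q$ is affine and its slope solves (1.3).*

*(iii) Let $w\ge0$ be a bounded Borel function on $\mathbb R^2$ that is not almost everywhere zero, and let*

$$\theta_w=\frac{E_0[w(Z_0)\Delta g_1]}{E_0[w(Z_0)\Delta]}$$

*have the true value $\beta$. Then $\theta_w$ is point identified if and only if $w(b,y)=\rho(y-\beta b)$ almost everywhere for some function $\rho$.*

The proof is in Appendices A.2–A.4. The structures constructed there have $g$ linear in $b$ and free of $x$. Neither linearity nor an exclusion restriction would therefore restore identification.

Part (i) allows arbitrary weights. Suppose that a number computed from the data is, in every equivalent structure, some convex average of the effects on a given line. By part (i), that number must be the slope of the line. An outcome quantile group is a horizontal line, so no nonzero estimand has the interpretation (1.1) for such a group.

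Part (ii) with $q=0$ shows that the data reveal the sign of $\theta_\tau(Y)$ and, when it is nonzero, nothing about its magnitude.

Part (iii) shows that widening the group does not help. A nonconstant weight that depends only on the outcome gives a point identified average only if that average is zero. The identified weights are exactly those that are constant along parallel lines whose slope is the average effect itself. The constant weight gives the parameter of Card, Lee, Pei and Weber (2015), and Theorem 1 covers the limiting case of a single line.

## 3 Estimation and Inference

Since $Y-\beta B$ is observed for each $\beta$, the asymptotic theory of CS applies by test inversion, as in Chernozhukov and Hansen (2008).

Let $\widehat K_\tau(V)$ be the difference between the right and left slopes in the $p$-th order local polynomial quantile regression of CS, with $V$ as the outcome. Let $\mathcal T\subset(0,1)$ be a compact interval. Their Assumption 6 imposes random sampling, smoothness and kernel conditions, and bandwidths $h_{n,\tau}\asymp h_n$ with $nh_n^3\to\infty$ and $nh_n^{2p+3}\to0$. When it holds for $(V,X)$, their Theorem 2 gives

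$$\sqrt{nh_{n,\tau}^3}\,\big(\widehat K_\tau(V)-K_\tau(V)\big)\Rightarrow\mathbb G_V(\tau)\quad\text{in }\ell^\infty(\mathcal T), \tag{3.1}$$

where $\mathbb G_V$ is a tight centered Gaussian process. Put $W_n(\tau,\beta)=\sqrt{nh_{n,\tau}^3}\,|\widehat K_\tau(Y-\beta B)|$, and fix a level $a\in(0,1)$.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold. Let $V=Y-\beta_0B$ be regular at every $\tau\in\mathcal T$ and satisfy (3.1).*

*(i) Let $\beta_0$ solve (1.3) at $\tau\in\mathcal T$, and let $\hat\sigma^2(\tau,\beta_0)\to_p\operatorname{Var}\mathbb G_V(\tau)>0$. Then the set*

$$\{\beta:W_n(\tau,\beta)\le\Phi^{-1}(1-a/2)\,\hat\sigma(\tau,\beta)\}$$

*contains $\beta_0$ with probability tending to $1-a$.*

*(ii) Let $g_1=\beta_0$ almost surely on $\{\Delta>0\}$. Let $\hat c(\beta_0)$ converge in probability to the $(1-a)$-quantile of $\sup_{\mathcal T}|\mathbb G_V|$, assumed to be a continuity point of its distribution. Then the test that rejects homogeneity when $\sup_{\tau\in\mathcal T}W_n(\tau,\beta)>\hat c(\beta)$ for every $\beta$ has asymptotic rejection probability at most $a$.*

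*Proof.* Part (i) follows from (3.1) and Slutsky's theorem. In part (ii), equation (2.4) gives $K_\tau(V)=0$ on $\mathcal T$. Rejection implies $\sup_\tau W_n(\tau,\beta_0)>\hat c(\beta_0)$, whose probability tends to $a$ by (3.1) and the continuous mapping theorem. ∎

Neither procedure divides by an estimated first stage or requires a unique solution of (1.3).

## 4 Summary

The weighted-average interpretation of quantile kinks extends from sharp to fuzzy designs without rank restrictions, provided that the individual kinks share a sign. The extension replaces the Wald ratio with a coefficient that removes the kink from a quantile of $Y-\beta B$. In nondegenerate fuzzy designs, the resulting lines are the only quantile groups of indices $Y-q(B)$ whose kink-weighted effects are point identified. Confidence sets and a homogeneity test follow by test inversion.

## A Mathematical Appendix

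### A.1 Proof of Corollary 2

Assumption 3 implies Assumption 2 by compactness of $C$. Fix one side of zero, and extend $Z_x$ from that side to a continuously differentiable function by $Z_{-x}:=2Z_0-Z_x$. Put $G=Y_x-\beta'B_x$, and let $(u,x,\beta')$ be near $(\alpha,0,\beta)$.

Near any point of $L$, we can permute coordinates and write $\epsilon=(s,e)$ with $\partial_sh\ne0$. The implicit function theorem gives an open box on which $\{G\le u\}$ equals $\{s\le\sigma\}$ or $\{s\ge\sigma\}$, for a continuously differentiable function $\sigma(u,x,\beta',e)$. Cover $L$ by finitely many such boxes. Take continuous functions $\zeta_k$, compactly supported in the boxes, that sum to one near $L$.

On the part of $C$ where $\sum_k\zeta_k\ne1$, the function $h$ is bounded away from $\alpha$. Hence, for any continuous $\xi(\epsilon,x)$ vanishing outside $C$,

$$\int\xi\,1\{G\le u\}\,d\epsilon=\sum_k\iint_{s\lessgtr\sigma_k}\zeta_k\xi\,ds\,de+\int\Big(1-\sum_k\zeta_k\Big)\xi\,1\{h<\alpha\}\,d\epsilon .$$

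By the Leibniz rule, this is continuously differentiable in $u$. If $\partial_x\xi$ is continuous, it is continuously differentiable in $(u,x,\beta')$. The surface element of the graph $s=\sigma_k$ is $\|\nabla h\|/|\partial_sh|\,de$, so the $u$-derivative at $(\alpha,0,\beta)$ is

$$I(\xi)=\sum_k\int\frac{\zeta_k\xi}{|\partial_sh|}\bigg|_{s=\sigma_k}de=\int_L\frac{\xi(\epsilon,0)}{\|\nabla h(\epsilon)\|}\,dH^{M-1}(\epsilon).$$

Write $f=f_{\varepsilon|X}$. Assumption 3 (iii) gives $I(f)>0$ and $I(\Delta f)>0$. Taking $\xi=f$ proves regularity and, by the implicit function theorem, continuity of $K_\tau(Y-\beta'B)$ in $\beta'$.

The functions $\Delta$ and $\Delta g_1$ are continuous, being differences of one-sided derivatives of $B_x$ and $Y_x$. Taking $\xi=\Delta f$ and $\xi=\Delta g_1f$ therefore gives

$$E_0[\Delta\mid S_\delta]\to\frac{I(\Delta f)}{I(f)}\in(0,\infty),\qquad\int g_1\,d\mu_\delta\to\frac{I(\Delta g_1f)}{I(\Delta f)}=\int_Lg_1\,d\mu .$$

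Theorem 1 (i) completes the proof. ∎

### A.2 Equivalent Structures

The next lemma turns a divergence-free perturbation of $m$ into a structure that matches the data at every $x$.

**Lemma 1.** *Suppose that Assumptions 1, 2 and 4 hold. Let $\psi\in C^2(\mathbb R^2)$ have an integrable gradient and satisfy $m_1+\psi_y>0$. Put $\tilde m=m+(\psi_y,-\psi_b)$. Then there is an equivalent structure with $\mathcal E=\mathbb R^2$ and*

$$Z_0=\varepsilon,\qquad\Delta=\frac{\tilde m_1}{f_0}(\varepsilon),\qquad g_1=\frac{\tilde m_2}{\tilde m_1}(\varepsilon).$$

*Proof.* For smooth compactly supported $\varphi$, identity (2.2) gives $\int\varphi\,(\dot f_+-\dot f_-)=\int\nabla\varphi\cdot m$. Since $\psi_{yb}=\psi_{by}$, it follows that

$$\operatorname{div}\tilde m=\operatorname{div}m=\dot f_--\dot f_+\quad\text{almost everywhere.} \tag{A.1}$$

Thus both $\tilde m$ and its divergence are integrable.

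Let $U=\tilde m/f_0$. Take a smooth compactly supported $\zeta:\mathbb R^2\to[0,1]$ that equals one on the unit disc. For $R\ge1$, put

$$U_R(z)=\zeta(z/R)U(z),\qquad T_{t,R}(z)=z+tU_R(z).$$

For $R\in[1,n]$, the fields $U_R$ vanish outside a common compact set and have uniformly bounded derivatives. For small $t>0$, uniformly in such $R$, the map $T_{t,R}$ is therefore a $C^1$ diffeomorphism of $\mathbb R^2$ with positive Jacobian. The operator

$$A_{t,R}\phi=(\phi\circ T_{t,R})\det DT_{t,R}$$

is then an isometry of $L^1$. As $t\downarrow0$, uniformly in $R\in[1,n]$,

$$\|A_{t,R}\dot f_+-\dot f_+\|_1\to0,\qquad\Big\|\frac{A_{t,R}f_0-f_0}{t}-\operatorname{div}(f_0U_R)\Big\|_1\to0. \tag{A.2}$$

The first limit follows by approximating $\dot f_+$ with continuous compactly supported functions and using the isometry. In the second, the difference vanishes outside a fixed compact set and tends to zero uniformly, because $f_0$ is $C^1$.

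Choose a strictly decreasing sequence $t_n\to0$ such that, for $t\le t_n$ and $R\in[1,n]$, the map $T_{t,R}$ is a diffeomorphism and both norms in (A.2) are at most $1/n$. Choose a continuous function $R(t)\ge1$ with $R(t)\le n$ on $(t_{n+1},t_n]$ and $R(t)\to\infty$ as $t\downarrow0$. Let $T_x$ be the identity for $x\le0$. For $x>0$, let $T_x=T_{t,R(t)}$ with $t=\min\{x,t_1\}$.

Define $\tilde P_x$ as the law of $T_x^{-1}(B,Y)$ given $X=x$. Let $\tilde b(x,\epsilon)$ be the first coordinate of $T_x(\epsilon)$, and let

$$\tilde g(b,x,\epsilon)=\epsilon_2+\frac{\tilde m_2(\epsilon)}{\tilde m_1(\epsilon)}(b-\epsilon_1).$$

Because $T_x(\epsilon)-\epsilon$ is a multiple of $\tilde m(\epsilon)$, this structure has $\tilde Z_x=T_x(\varepsilon)$. It therefore reproduces the observed conditional laws.

For each $\epsilon$, we have $T_x(\epsilon)=\epsilon+x_+U(\epsilon)$ when $|x|$ is small. This gives Assumption 1 and the stated $\Delta$ and $g_1$. The difference quotients are bounded by $\|U\|$, and $\int\|U\|f_0=\int\|\tilde m\|<\infty$. This gives Assumption 2 (i).

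It remains to check Assumption 2 (ii). To the left of zero, $\tilde P_x$ has density $f_x$, with derivative $\dot f_-$. To the right it has density $Af_x$, where $A=A_{x,R(x)}$, and

$$\frac{Af_x-f_0}{x}=A\,\frac{f_x-f_0}{x}+\frac{Af_0-f_0}{x}.$$

The first term tends to $\dot f_+$ in $L^1$, by the isometry and (A.2). The second tends to $\operatorname{div}\tilde m$, by (A.2) and because

$$\operatorname{div}(f_0U_R)=\zeta(\cdot/R)\operatorname{div}\tilde m+R^{-1}(\nabla\zeta)(\cdot/R)\cdot\tilde m\ \longrightarrow\ \operatorname{div}\tilde m\quad\text{in }L^1$$

as $R\to\infty$. By (A.1), the right derivative is also $\dot f_-$. ∎

### A.3 Perturbations along a Curve

Fix $\alpha\in\mathbb R$ and $q\in C^2(\mathbb R)$. Write $m_j^\circ(b)=m_j(b,\alpha+q(b))$.

**Lemma 2.** *Suppose that Assumption 4 holds, and let $\eta\in C^\infty(\mathbb R)$ satisfy $m_1^\circ+\eta>0$. There is a function $\psi$ satisfying the conditions of Lemma 1 such that*

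$$\tilde m(b,\alpha+q(b))=\big(m_1^\circ(b)+\eta(b),\ m_2^\circ(b)+q'(b)\eta(b)\big).$$

*If $\eta$ has compact support, so does $\psi$.*

*Proof.* Take a smooth, locally finite partition of unity $\{\zeta_k\}_{k\ge1}$ on $\mathbb R$, with compact supports $I_k$. Choose $c_k>0$ and $\gamma_k,\delta_k\in(0,1]$ such that, for $b\in I_k$ and $|u|\le\delta_k$,

$$\min\{m_1^\circ,m_1^\circ+\eta\}\ge3c_k,\qquad\gamma_k|\eta|\le c_k,\qquad|m_1(b,\alpha+q(b)+u)-m_1^\circ(b)|\le c_k .$$

Choose a smooth $\chi_k$, supported in $(-\delta_k,\delta_k)$, with $\chi_k(0)=0$, $\chi_k'(0)=1$ and $-\gamma_k\le\chi_k'\le1$. To obtain one, let $\chi_k'$ be an even function of integral zero, made of a narrow positive bump at the origin and a shallow negative bump on each side. Put

$$\psi=\sum_k\psi_k,\qquad\psi_k(b,y)=\zeta_k(b)\,\eta(b)\,\chi_k(y-\alpha-q(b)).$$

Then $\psi$ is $C^2$, and $(\psi_y,-\psi_b)=\eta\,(1,q')$ on the curve. Moreover,

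$$m_1+\psi_y=\sum_k\zeta_k\,(m_1+\eta\chi_k')>0.$$

Indeed, for $b\in I_k$, the term in parentheses is at least $c_k$ within vertical distance $\delta_k$ of the curve, and equals $m_1$ elsewhere.

Finally, $|\chi_k|\le1$ and $|\chi_k'|\le1$. Hence $\nabla\psi_k$ has a bound that does not depend on $\delta_k$, and its support has area at most $2\delta_k|I_k|$. Taking $\delta_k$ small enough gives $\|\nabla\psi_k\|_1\le2^{-k}$. If $\eta$ has compact support, only finitely many $\psi_k$ are nonzero. ∎

### A.4 Proof of Theorem 2

*Part (i).* Take $q(b)=sb$ and a smooth function $\eta\ge|m_2^\circ-sm_1^\circ|/c$. Lemmas 1 and 2 give an equivalent structure in which, along the line,

$$|g_1-s|=\frac{|m_2^\circ-sm_1^\circ|}{m_1^\circ+\eta}\le c .$$

*Part (ii).* Let $\alpha=Q_{V|X}(\tau\mid0)$. In any equivalent structure in which $V$ is relevant, (2.3) gives

$$\int g_1\,d\mu_\delta=\int q'(B_0)\,d\mu_\delta+\frac{K_\tau(V)+o(1)}{E_0[\Delta\mid S_\delta]}.$$

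The first term lies in $[\inf q',\sup q']$, and the denominator of the second is bounded away from zero. Hence the identified set is contained in the stated closed set.

For the reverse inclusion, let $\eta$ be smooth and compactly supported with $m_1^\circ+\eta>0$, and consider the structure given by Lemmas 1 and 2. By Assumption 4 (iii) and dominated convergence,

$$\frac{1}{2\delta}E_0\big[(\Delta,\Delta g_1)1_{S_\delta}\big]\to\int\tilde m(b,\alpha+q(b))\,db$$

in this structure. Thus $V$ is relevant, and $\theta_\tau(V)$ equals

$$\vartheta(\eta)=\frac{k+\int q'\,(m_1^\circ+\eta)\,db}{\int(m_1^\circ+\eta)\,db},\qquad k=\int(m_2^\circ-q'm_1^\circ)\,db .$$

The same dominated convergence argument, applied to (2.3) in the true structure, shows that $k=f_{V|X}(\alpha\mid0)K_\tau(V)$.

The admissible functions $\eta$ form a convex set, and $\vartheta$ is continuous along segments. Its range is therefore an interval. Take $\eta=\lambda\eta_0$, where $\eta_0$ is a smooth probability density supported near a point $b^*$, and let $\lambda\to\infty$. Shrinking the support shows that the closure of the range contains $q'(b^*)$. It thus contains $[\inf q',\sup q']$.

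Next, take admissible $\eta\le0$ with $\int(m_1^\circ+\eta)\,db\to0$. This is possible because $m_1^\circ$ is positive, continuous and integrable. Then $\vartheta(\eta)\to+\infty$ if $k>0$, and $\vartheta(\eta)\to-\infty$ if $k<0$. In each of the three cases, the identified set lies between an interval and its closure, and that closure is the stated set.

*Part (iii).* Suppose that $\theta_w$ is point identified, and let $\psi$ be smooth and compactly supported. Lemma 1 applies to $t\psi$ for small $t>0$. Since $\theta_w=\beta$ in both the true and the perturbed structure,

$$\int w\,(m_2-\beta m_1)=0=\int w\,(\tilde m_2-\beta\tilde m_1).$$

Subtracting gives $\int w\,(\psi_b+\beta\psi_y)=0$. In the coordinates $(b,u)=(b,y-\beta b)$, the distributional derivative of $w$ with respect to $b$ is therefore zero. Hence $w$ is almost everywhere a function of $u$.

Conversely, suppose that $w=\rho(y-\beta b)$ almost everywhere. We may take $\rho$ bounded and Borel. Consider the finite signed measure

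$$\nu(A)=E_0\big[\Delta(g_1-\beta)\,1\{Y_0-\beta B_0\in A\}\big].$$

For continuous compactly supported $\rho_0$, apply (2.2) with $\varphi(b,y)=\int_{-\infty}^{y-\beta b}\rho_0(u)\,du$. This expresses $\int\rho_0\,d\nu$ as a kink in an observed regression, so $\nu$ is the same in all equivalent structures.

In each of them, $Z_0$ has the density $f_0$, and hence $E_0[w(Z_0)\Delta(g_1-\beta)]=\int\rho\,d\nu$. This quantity vanishes in the true structure, and therefore in all equivalent ones. Thus $\theta_w=\beta$ whenever it is defined. ∎
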